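# Exact moment conditions for higher-order expansions of Bayesian empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong and Ghosh (2016) expanded the empirical likelihood posterior to any order $K$, with almost sure remainder $O(n^{-(K+1)/2})$, for one parameter and one estimating equation. We prove such an expansion in weighted total variation for a parameter of any fixed dimension, for smooth, correctly specified and possibly over-identified equations, and for every Cressie–Read index. Under identification and envelope conditions and a smooth prior, the rate $n^{-(K+1)/2}$ holds when the $j$th derivative of the estimating function has a moment of order $(K+3)/(j+1)$, $0\le j\le K+2$. For the empirical likelihood and its exponentially tilted version, none of these exponents can be lowered. We also find the leading term of the remainder. For a mean with some moment of order above two, it shows that the rate holds if and only if $K+3$ moments are finite, except possibly at finitely many indices for each $K$. Exceptions do occur: at the indices $\pm\sqrt2$, the threshold for $K=1$ is $10/3$ instead of $4$.

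**Keywords and phrases:** Bernstein–von Mises theorem, Cressie–Read divergence, heavy tails, over-identification.

## 1. Introduction

Empirical likelihood allows likelihood-based inference when a model is specified only through estimating equations [15, 16]. Lazar [11] proposed combining it with a prior, and Schennach [17] developed an exponentially tilted version. Both likelihoods belong to the Cressie–Read family studied by Baggerly [1]. First-order theory for the resulting posteriors is well developed. Bernstein–von Mises theorems appear in [3, 14, 18, 22], and one with a rate, for a penalized variant, in [19].

Less is known at higher orders. Fang and Mukerjee [5] and Chang and Mukerjee [2] obtained the first correction terms for a mean. Vexler, Tao and Hutson [21] approximated posterior expectations, and Turbatu [20] expanded posterior quantiles for just-identified vector parameters. The closest work to ours is that of Zhong and Ghosh [23], who adapted the method of Johnson [8] to give an expansion of arbitrary order. They treated one parameter and one equation, and left vector parameters and multiple constraints open.

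The moments needed in [23] were also left undetermined. The moment assumption printed there involves only derivatives of order at least two, so it is void for a mean. Moreover, Lemmas 5 and 7 there require that $n^{-1}$ times the log likelihood ratio stay below a negative constant away from the estimator, and have bounded derivatives on a fixed neighborhood of it.

Both properties can fail for unbounded data. Take a scalar $X$ that is unbounded above, and fix $\theta>EX$. Mix the uniform weights with a point mass at the largest observation, in proportion $t=(\theta-\bar X)/(\max_iX_i-\bar X)$. These weights have mean $\theta$, so the normalized log empirical likelihood ratio is at least $\log(1-t)$, which tends to zero. This contradicts the first property and, by Taylor's formula, the second. General posterior expansions [4, 9, 10, 12] take derivative and tail bounds as hypotheses, and so do not settle the matter. Those of [12], for instance, are imposed on a fixed ball.

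The objective of this article is to prove the expansion for vector parameters and over-identified equations, and to find the moments that it requires. Theorems 1 and 2 bound the remainder by a single sample moment of an envelope that needs only $2+\delta$ finite moments. Theorem 3 identifies the leading term of the remainder as an explicit average of independent random polynomials. Theorem 4 turns this into necessary and sufficient conditions. The last two results follow the pattern of the work of Ibragimov [7] and Hall [6] on the central limit theorem. We know of no earlier results of this kind for empirical likelihood posteriors.

## 2. Basic settings

Let $X,X_1,X_2,\ldots$ be independent and identically distributed. Let $g(x,\theta)\in\mathbb R^m$ be measurable, where $\theta\in\Theta\subset\mathbb R^d$ and $m\ge d$, and suppose $Eg(X,\theta_0)=0$.

For $\lambda\in\mathbb R$, define the strictly convex function $f_\lambda$ by $f_\lambda''(z)=z^{-\lambda-2}$, $f_\lambda(1)=f_\lambda'(1)=0$ and $f_\lambda(0)=f_\lambda(0+)$. The Cressie–Read weights $\hat w_i(\theta)$ minimize $\sum_if_\lambda(nw_i)$ subject to
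$$
w_i\ge0,\qquad \sum_{i=1}^nw_i=1,\qquad\sum_{i=1}^nw_ig(X_i,\theta)=0. \tag{2.1}
$$
The index $\lambda=0$ gives the empirical likelihood, and $\lambda=-1$ its exponentially tilted version.

Put $R_n(\theta)=\prod_in\hat w_i(\theta)\le1$. We set $R_n(\theta)=0$ if $\theta\notin\Theta$ or if no feasible vector has a finite criterion. For a prior density $\rho$, the posterior density is proportional to $R_n\rho$.

Near zero, the inverse of $f_\lambda'$ is $\psi(t)=\{1-(\lambda+1)t\}^{-1/(\lambda+1)}$, read as $e^t$ when $\lambda=-1$. The remainder of the expansion will be governed by
$$
\chi(t)=\log\psi(t)+1-(1-t)\psi(t)=\sum_{k\ge1}c_kt^k .
$$
The binomial series gives $c_1=1$ and, for $k\ge2$,
$$
c_k=\frac{(\lambda+1)^{k-1}}k-\frac{\lambda(k-1)}{k!}\prod_{j=1}^{k-2}\{1+j(\lambda+1)\}.
$$
In particular,
$$
c_2=\frac12,\qquad c_3=\frac13,\qquad c_4=\frac{2-\lambda^2}8,\qquad c_5=\frac{6-10\lambda^2-5\lambda^3}{30}. \tag{2.2}
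$$
The value of $c_4$ agrees with [20, Lemma 6]. Each $c_k$ is a polynomial in $\lambda$ that is positive on $[-1,0]$, so it has finitely many zeros.

We write $\partial$ for differentiation, and $|\cdot|$ for Euclidean and operator norms. The quantities $d,m,\lambda$ and the integer $K\ge0$ are fixed. The letters $C,c$ denote positive nonrandom constants. Bounds involving the sample hold almost surely for all sufficiently large $n$.

We use two classical facts about independent copies $\xi_i$ of a variable $\xi$.

* **Marcinkiewicz–Zygmund law.** If $0<b<2$ and $E|\xi|^b<\infty$, then $\sum_{i\le n}(\xi_i-\mu)=o(n^{1/b})$ almost surely. Here $\mu=E\xi$ for $b\ge1$ and $\mu=0$ otherwise.
* **Borel–Cantelli criterion.** Let $b>0$. Almost surely, $\max_{i\le n}|\xi_i|=o(n^{1/b})$ if $E|\xi|^b<\infty$, and $\limsup n^{-1/b}|\xi_n|=\infty$ otherwise.

## 3. Lemmas

We first study the likelihood on a shrinking neighborhood of $\theta_0$, under two assumptions.

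**Assumption 1.** $\Theta$ contains a closed ball $N$ centered at $\theta_0$ on which $g(x,\cdot)$ is continuously differentiable. The function $D(x)=\sup_N|\partial g(x,\cdot)|$ has a finite moment of some order greater than one. The matrix $\Sigma=Eg(X,\theta_0)g(X,\theta_0)^T$ is finite and positive definite, and $G=E\partial g(X,\theta_0)$ has rank $d$.

**Assumption 2.** $g(x,\cdot)$ is $K+3$ times continuously differentiable on $N$. There is a measurable $B\ge1$, with $EB(X)^q<\infty$ for some $q>2$, such that
$$
|\partial^jg(x,\theta)|\le B(x)^{j+1}\quad\text{for }0\le j\le K+3,\ \theta\in N,\ |\theta-\theta_0|\le1/B(x).
$$

By Taylor's formula, the last inequality always holds with
$$
B(x)=3\max\Big\{1,\ \max_{0\le j\le K+2}|\partial^jg(x,\theta_0)|^{1/(j+1)},\ \sup_N|\partial^{K+3}g(x,\cdot)|^{1/(K+4)}\Big\}. \tag{3.1}
$$

Decreasing $q$, we suppose that $q<3$ and $ED^{q/2}<\infty$. Put
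$$
\eta=(1-2/q)/4,\qquad J=G^T\Sigma^{-1}G .
$$
Multiplying $g$ by $\Sigma^{-1/2}$ leaves the weights unchanged and costs a constant factor in $B$. We therefore take $\Sigma=I$ in this section and in the appendices.

Define
$$
M_j=\frac1n\sum_iB(X_i)^j,\qquad \varepsilon_i=\frac{B(X_i)}{\sqrt n},\qquad\varepsilon_*=\max_i\varepsilon_i,\qquad\Lambda_j=\sum_i\varepsilon_i^j=n^{1-j/2}M_j .
$$
The $\Lambda_j$ play the role of the Lyapunov ratios in Edgeworth theory. With $e_0$ the first basis vector of $\mathbb R^{1+m}$, let
$$
H_i(u)=\frac1{\sqrt n}\begin{pmatrix}1\\ g(X_i,\theta_0+u/\sqrt n)\end{pmatrix},\qquad b(u)=\sum_iH_i(u)-\sqrt n\,e_0,\qquad\bar G=\begin{pmatrix}0\\G\end{pmatrix}.
$$

**Lemma 1.** *Under Assumptions 1 and 2, $\varepsilon_*=o(n^{-2\eta})$, $\max_iD(X_i)=o(n^{1-4\eta})$, and*
$$
|b(0)|\le\log n,\qquad\sum_iH_i(0)H_i(0)^T=I+O(n^{-\eta}),\qquad\partial b(0)=\bar G+O(n^{-\eta}).
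$$
*For fixed $j,k\ge2$,*
$$
n^{1-j/2}\le\Lambda_j\le C,\qquad\Lambda_{j+1}\le\varepsilon_*\Lambda_j,\qquad\Lambda_j\Lambda_k\le C\Lambda_{j+k-2}. \tag{3.2}
$$

*Proof.* The maxima are bounded by the Borel–Cantelli criterion, and $b(0)$ by the law of the iterated logarithm. The matrix estimates follow from the Marcinkiewicz–Zygmund law with exponent $q/2$. For (3.2), use $B\ge1$, $\varepsilon_*\to0$, $\Lambda_2\to EB^2$, and Hölder's inequality in the form $\Lambda_j\Lambda_k\le\Lambda_2\Lambda_{j+k-2}$. □

The next lemma bounds all the derivatives of the Lagrange multiplier.

**Lemma 2.** *Under Assumptions 1 and 2, for $|u|\le n^\eta$,*
$$
n\hat w_i(\theta_0+u/\sqrt n)=\psi\{\tau(u)^TH_i(u)\},
$$
*where $\tau$ is $K+3$ times continuously differentiable and*
$$
|\tau(u)|\le2|b(u)|,\qquad\partial\tau=-\bar G+O(n^{-\eta}),\qquad|\partial^k\tau|\le C\Lambda_{k+1}\quad(1\le k\le K+3).
$$

*Proof.* We work on the convex set
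$$
\mathcal D=\{(\tau,u):|\tau|\le2(|G|+1)n^\eta,\ |u|\le n^\eta\}.
$$
Put $z_i=\tau^TH_i(u)$. Since $n^\eta\varepsilon_*=o(n^{-\eta})$, the bounds of Assumption 2 apply to every observation throughout $\mathcal D$. They give $|\partial^jH_i|\le2\varepsilon_i^{j+1}$ for $0\le j\le K+3$, and
$$
|z_i|\le2|\tau|\varepsilon_i=O(n^{-\eta}),\qquad|\partial_uz_i|\le2|\tau|\varepsilon_i^2,\qquad|\partial^jz_i|\le C\varepsilon_i^j\quad(1\le j\le K+3). \tag{3.3}
$$
The last derivative is taken jointly in $(\tau,u)$.

Let $F(\tau,u)=\sum_i\psi(z_i)H_i(u)-\sqrt n\,e_0$. By (3.3), $|\partial^jF|\le C\Lambda_{j+1}$ for $1\le j\le K+3$. Replacing $u$ by $0$ changes $\sum_iH_iH_i^T$ and $\partial b$ by at most $C|u|\Lambda_3=O(n^{-\eta})$. As $\psi(0)=\psi'(0)=1$, Lemma 1 yields
$$
\partial_\tau F=I+O(n^{-\eta}),\qquad\partial_uF=\bar G+O(n^{-\eta}).
$$

Also $F(0,u)=b(u)$ and $|b(u)|<(|G|+1)n^\eta$. Hence $\tau\mapsto\tau-F(\tau,u)$ maps the $\tau$-ball into itself and is a contraction with constant $1/2$. Its fixed point satisfies $|\tau(u)|\le2|b(u)|$. The implicit function theorem gives its smoothness and the formula for $\partial\tau$.

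The positive weights $w_i=\psi(z_i)/n$ satisfy (2.1), because $F=0$. Moreover $f_\lambda'(nw_i)=z_i$, and $\sum_iz_i(w_i'-w_i)=0$ for every feasible $w'$. By strict convexity, these weights are the unique minimizer.

Finally, put $\Gamma(u)=(\tau(u),u)$ and differentiate $F\circ\Gamma=0$ a total of $k\ge2$ times. This expresses $-\partial_\tau F\,\partial^k\tau$ as a finite sum of terms
$$
\partial^jF[\partial^{k_1}\Gamma,\ldots,\partial^{k_j}\Gamma],\qquad j\ge2,\quad k_l\ge1,\quad k_1+\cdots+k_j=k .
$$
By induction and (3.2), each is at most $C\Lambda_{j+1}\prod_l\Lambda_{k_l+1}\le C\Lambda_{k+1}$. □

We now pass to $\ell(u)=\log R_n(\theta_0+u/\sqrt n)$. Its $k$th derivative costs one moment less than that of $\tau$.

**Lemma 3.** *Under Assumptions 1 and 2, uniformly for $|u|\le n^\eta$,*
$$
\partial^2\ell=-J+O(n^{-\eta}),\qquad|\partial^k\ell|\le C\Lambda_k\quad(2\le k\le K+3).
$$
*On this ball $\ell$ has a unique maximizer $\tilde u$. It satisfies $|\Gamma(\tilde u)|\le C\log n$ and $\ell(\tilde u)\ge-C\log^2n$. If $m=d$, then $b(\tilde u)=0$ and $\tau(\tilde u)=0$.*

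*Proof.* Let $W(\tau,u)=\sum_i\chi(z_i)-\sqrt n\,\tau^Te_0$. The equation $F=0$ gives $\sum_i\psi(z_i)=n$ and $\sum_iz_i\psi(z_i)=\sqrt n\,\tau^Te_0$. Therefore $\ell=W\circ\Gamma$. By (3.3),
$$
|\partial^jW|\le C\Lambda_j\quad\text{on }\mathcal D,\qquad2\le j\le K+3. \tag{3.4}
$$
Using $F=0$ again,
$$
V(u):=\partial_\tau W(\Gamma(u))=\sum_i(\chi'-\psi)(z_i)H_i(u).
$$
Since $\chi'(t)-\psi(t)$ has a zero of order at least two at the origin,
$$
|V|\le C|\tau|^2\Lambda_3,\qquad|\partial V|\le C|\tau|\Lambda_3. \tag{3.5}
$$

By the chain rule, $\partial^k\ell$ is the sum of $V^T\partial^k\tau$ and finitely many terms
$$
\partial^jW[\partial^{k_1}\Gamma,\ldots,\partial^{k_j}\Gamma],\qquad j\ge2,\quad k_l\ge1,\quad k_1+\cdots+k_j=k. \tag{3.6}
$$
For $k\ge2$, the first is at most $C(|\tau|\varepsilon_*)^2\Lambda_k$. Each of the others is at most $C\Lambda_j\prod_l\Lambda_{k_l+1}\le C\Lambda_k$.

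Since $\chi'(0)=\chi''(0)=1$, the blocks $\partial^2_{\tau\tau}W$, $\partial^2_{\tau u}W$ and $\partial^2_{uu}W$ equal $I$, $\bar G$ and $0$, up to $O(n^{-\eta})$. Thus $\partial^2\ell=J-2J+O(n^{-\eta})$.

Next,
$$
\ell=\sum_i(\log\psi-\psi+1)(z_i)=O(|\tau|^2),\qquad\partial\ell=V^T\partial\tau+\sum_i\chi'(z_i)\partial_uz_i=O(|\tau|).
$$
At $u=0$ we have $|\tau|\le2\log n$. Strong concavity gives a unique maximizer, with $|\tilde u|\le C\log n$ and $\ell(\tilde u)\ge\ell(0)\ge-C\log^2n$. Then $|\tau(\tilde u)|\le2|b(\tilde u)|\le C\log n$.

If $m=d$, the map $u\mapsto u-J^{-1}\bar G^Tb(u)$ is a contraction of the ball, and its fixed point is a zero of $b$. There $\tau=0$ and $\ell=0$. Since $\ell\le0$, this point is $\tilde u$. □

## 4. Main result

We need two more assumptions, one for identification and one on the prior. Fix $\beta\ge0$.

**Assumption 3.** For each $\delta>0$ there are finitely many functions $h$, each with $Eh(X)>0$ and $E|h(X)|^\kappa<\infty$ for some $\kappa>1$, with the following property. For every $\theta\in\Theta$ with $|\theta-\theta_0|\ge\delta$, one of these functions and some $\nu\in\mathbb R^m$ satisfy $\nu^Tg(\cdot,\theta)\ge h$.

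**Assumption 4.** The prior density is $K+1$ times continuously differentiable near $\theta_0$, with $\rho(\theta_0)>0$ and $\int|\theta|^\beta\rho(\theta)\,d\theta<\infty$.

Given Assumption 1, Assumption 3 holds in each of the following cases.

1. $\Theta$ is compact, $g(x,\cdot)$ is continuous, $E\sup_\Theta|g|^\kappa<\infty$ for some $\kappa>1$, and $\theta_0$ is the only zero of $Eg$. Near $\theta_1\ne\theta_0$, take $\nu=Eg(X,\theta_1)$ and let $h$ be the infimum of $\nu^Tg$ over a small ball. Then extract a finite cover.
2. $m=d=1$, and $g(x,\cdot)$ is monotone in the same direction for all $x$. In the increasing case, take $h=\pm g(\cdot,\theta_0\pm\delta)$ with $\delta$ small.
3. $g$ is affine in $\theta$. Apply the argument of case 1 to $tg(x,\theta_0+v/t)$, which extends continuously to the compact set $0\le t\le1/\delta$, $|v|=1$, and has mean $Gv\neq0$.

By Lemma 4 in Appendix A, $\tilde\theta=\theta_0+\tilde u/\sqrt n$ is the unique global maximizer of $R_n$. When $m=d$ it is the M-estimator. Put
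$$
J_n=-n^{-1}\partial^2\log R_n(\tilde\theta),\qquad\theta(y)=\tilde\theta+(nJ_n)^{-1/2}y .
$$
Let $\pi_n$ be the posterior density of $y$, and $\varphi$ the standard normal density on $\mathbb R^d$. With $v=J_n^{-1/2}y$, set
$$
a_k(y)=\frac{\partial^k\log R_n(\tilde\theta)[v,\ldots,v]}{n\,k!},\qquad\rho_k(y)=\frac{\partial^k\rho(\tilde\theta)[v,\ldots,v]}{k!\,\rho(\tilde\theta)} .
$$
Define polynomials $\alpha_k$ and $\gamma_k$, $k\le K+1$, by matching powers of $t$ in the formal identities
$$
\sum_{k\ge0}\alpha_kt^k=\Big(\sum_{k\ge0}\rho_kt^k\Big)\exp\Big(\sum_{k\ge1}a_{k+2}t^k\Big),\qquad\sum_{k\ge0}\gamma_kt^k=\frac{\sum_k\alpha_kt^k}{\sum_k\bar\alpha_kt^k}, \tag{4.1}
$$
where $\bar\alpha_k=\int\alpha_k\varphi$. Thus $\gamma_0=1$ and $\gamma_1=\rho_1+a_3$. Both $\alpha_k$ and $\gamma_k$ have degree at most $3k$ and the parity of $k$.

For a polynomial $P$ and a function $f$, write
$$
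|P|_*=\sup_{|y|\le1}|P(y)|,\qquad\|f\|_\beta=\int(1+|y|)^\beta|f(y)|\,dy .
$$
Lemma 3 and (3.2) give
$$
|a_k|_*\le CM_k,\qquad n^{-k/2}(|\alpha_k|_*+|\gamma_k|_*)\le C\Lambda_{k+2}. \tag{4.2}
$$

**Theorem 1** (Expansion of the posterior kernel)**.** *Let $f_n(y)=(2\pi)^{-d/2}(R_n\rho)(\theta(y))/(R_n\rho)(\tilde\theta)$. Under Assumptions 1–4, for every $\lambda\in\mathbb R$, almost surely for all large $n$,*
$$
\Big\|f_n-\varphi\sum_{k=0}^Kn^{-k/2}\alpha_k\Big\|_\beta\le Cn^{-(K+1)/2}M_{K+3}.
$$

*Proof.* See Appendix C. □

Normalizing gives the expansion of the posterior. Denote its remainder by
$$
r_K=\pi_n-\varphi\sum_{k=0}^Kn^{-k/2}\gamma_k .
$$

**Theorem 2** (Expansion of the posterior)**.** *Under Assumptions 1–4, for every $\lambda\in\mathbb R$, almost surely for all large $n$,*
$$
\|r_K\|_\beta\le Cn^{-(K+1)/2}M_{K+3}. \tag{4.3}
$$
*If $EB^p<\infty$ for some $2<p\le K+3$, then $\|r_K\|_\beta=O(n^{-(K+3)(1/2-1/p)})$ almost surely.*

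*Proof.* By Theorem 1, $\int f_n=\sum_{k\le K}n^{-k/2}\bar\alpha_k+O(\Lambda_{K+3})$, which tends to one. By (4.1), the polynomial
$$
\Big(\sum_{j\le K}n^{-j/2}\gamma_j\Big)\Big(\sum_{k\le K}n^{-k/2}\bar\alpha_k\Big)-\sum_{k\le K}n^{-k/2}\alpha_k
$$
consists of the terms $n^{-(j+k)/2}\gamma_j\bar\alpha_k$ with $j+k\ge K+1$. By (4.2) and (3.2), each has norm at most $C\Lambda_{j+k+2}\le C\Lambda_{K+3}$. Dividing by $\int f_n$ proves (4.3). The last assertion follows from the Marcinkiewicz–Zygmund law, which gives $M_{K+3}=O(n^{(K+3)/p-1})$. □

The bound covers the probabilities of all Borel sets and the posterior moments of order at most $\beta$. The case $K=0$ is a Bernstein–von Mises theorem with a rate. The envelope (3.1) gives explicit conditions.

**Corollary 1.** *Suppose Assumptions 1, 3 and 4 hold and $g(x,\cdot)\in C^{K+3}(N)$. Suppose also that $E\sup_N|\partial^{K+3}g|^{(K+3)/(K+4)}<\infty$ and*
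$$
E|\partial^jg(X,\theta_0)|^{(K+3)/(j+1)}<\infty,\qquad j=0,\ldots,K+2. \tag{4.4}
$$
*Then $\|r_K\|_\beta=O(n^{-(K+1)/2})$ almost surely.*

**Remark 1.** For $m=d=1$, integration over half-lines gives the expansion of [23, Theorem 2]. The Gaussian integrals there are restricted to the feasible set. This changes them by $O(e^{-n^c})$, because that set contains $|y|\le cn^\eta$.

We now turn to the exact size of the remainder. Put $s=K+3$, and let $S(x,\theta)=G^T\Sigma^{-1}g(x,\theta)$ be the efficient combination of the equations. Writing $[t^s]$ for the Taylor coefficient of order $s$ at zero, define
$$
T(x)(y)=[t^s]\,\chi\{-t\,v^TS(x,\theta_0+tv)\},\qquad v=J^{-1/2}y .
$$
This is a homogeneous polynomial of degree $s$ in $y$. Let
$$
\bar T_n=\frac1n\sum_iT(X_i),\qquad\omega_n=1+n^{-\eta}M_s+\sum_{j=3}^{s-1}M_jM_{s+2-j}.
$$

**Theorem 3** (Leading term of the remainder)**.** *Suppose Assumptions 1–4 hold with $K+1$ in place of $K$. Then, almost surely for all large $n$,*
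$$
\Big\|n^{(K+1)/2}r_K-\varphi\Big(\bar T_n-\int\bar T_n\varphi\Big)\Big\|_\beta\le C\omega_n .
$$

*Proof.* Theorem 2 at order $K+1$ and (3.2) give
$$
\|n^{(K+1)/2}r_K-\varphi\gamma_{K+1}\|_\beta\le C\varepsilon_*M_s\le C\omega_n .
$$
Assign order $j$ to $\rho_j$ and order $j-2$ to $a_j$. By (4.1), $\gamma_{K+1}$ is a finite linear combination of products of total order $s-2$, in which some groups of factors are replaced by their Gaussian means.

The terms containing $a_s$ add up to $a_s-\int a_s\varphi$. A product containing no $a_j$ is bounded. Any other product contains some $a_j$ with $3\le j\le s-1$, and its remaining factors have total order $s-j$. By (3.2) and (4.2), its norm is at most $CM_jM_{s+2-j}$. Finally, $|a_s-\bar T_n|_*\le C\omega_n$ by Lemma 5 in Appendix B. □

From now on, $\Delta_K$ denotes either $\|r_K\|_\beta$ or the error in the distribution function, $\sup_x|\int_{y\le x}r_K(y)\,dy|$. The results hold for both choices, and the second is the one used in [23].

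Let $g^\perp(x)=g(x,\theta_0)-GJ^{-1}S(x,\theta_0)$, which vanishes when $m=d$. Everything other than $S(x,\theta_0)$ is controlled by
$$
B_1(x)=\max\Big\{1,\ |g^\perp(x)|,\ \max_{1\le j\le s}|\partial^jg(x,\theta_0)|^{1/(j+1)},\ \sup_N|\partial^{s+1}g(x,\cdot)|^{1/(s+2)}\Big\}.
$$

**Theorem 4** (Necessary and sufficient moment conditions)**.** *Under the assumptions of Theorem 3, let $2<p\le s$ and consider the event*
$$
\limsup_{n\to\infty}n^{s(1/2-1/p)}\Delta_K<\infty. \tag{4.5}
$$
*For $p=s$ this is the rate $n^{-(K+1)/2}$.*

*(i) Suppose $EB^{p'}<\infty$ for all $p'<p$. Then (4.5) has probability one if $E|T(X)|_*^{p/s}<\infty$, and probability zero otherwise.*

*(ii) Suppose $EB_1^p<\infty$ and $c_s\ne0$; the latter always holds for $-1\le\lambda\le0$. Then (4.5) has probability one if $E|S(X,\theta_0)|^p<\infty$, and probability zero otherwise.*

*Proof.* We may take $q<p$. Applied to $\varphi(P-\int P\varphi)$, either measure of error is a norm on the homogeneous polynomials $P$ of degree $s$. It is therefore equivalent to $|P|_*$. With $Z_n=n\bar T_n$, Theorem 3 gives
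$$
c|Z_n|_*-Cn\omega_n\le n^{s/2}\Delta_K\le C|Z_n|_*+Cn\omega_n. \tag{4.6}
$$
The event (4.5) says that the middle term is $O(n^{s/p})$.

Let $\eta'=\min(\eta,1/s)$. We claim that, for $q\le p'\le s$,
$$
EB^{p'}<\infty\quad\Longrightarrow\quad n\omega_n=O(n+n^{s/p'-\eta'}). \tag{4.7}
$$
Indeed, $M_j=O(n^{(j/p'-1)_+})$, which handles the term $n^{-\eta}M_s$. The resulting exponent for $nM_jM_{s+2-j}$ is $1$, or at most $(s-1)/p'$, or $(s+2)/p'-1$. The claim follows because $1/p'\ge1/s$ and $1-2/p'\ge4\eta$.

(i) Taking $p'$ close to $p$ gives $n\omega_n=O(n^{s/p})$. So (4.5) is almost surely equivalent to $|Z_n|_*=O(n^{s/p})$. If $E|T|_*^{p/s}<\infty$, this holds by the Marcinkiewicz–Zygmund law. Otherwise it fails almost surely, by the Borel–Cantelli criterion applied to $T(X_n)=Z_n-Z_{n-1}$.

(ii) Write $S_0=S(\cdot,\theta_0)$. By (3.1) at order $K+1$, we may replace $B$ by $C(|S_0|+B_1)$, which has a finite $q$th moment. Sufficiency then follows from Theorem 2.

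For necessity, expand the definition of $T$. It equals $c_s(-v^TS_0)^s$ plus monomials containing at least one derivative of $g$. Give $\partial^jg$ the weight $j+1$. Every monomial has total weight $s$, so those containing a derivative have norm at most $CB_1^2B^{s-2}$. Since $c_s\neq0$, it follows that $B^s\le C(|T|_*+B_1^2B^{s-2})$. Young's inequality gives
$$
B^s\le C(|T|_*+B_1^s). \tag{4.8}
$$

Suppose that (4.5) has positive probability, and that $EB^{p'}<\infty$ for some $p'\in[q,p)$. Define $p''$ by
$$
s/p''=\max(s/p,\ s/p'-\eta').
$$
By (4.6) and (4.7), $|Z_n|_*=O(n^{s/p''})$ with positive probability, and the same is then true of $|T(X_n)|_*$. The Borel–Cantelli criterion gives $E|T|_*^{p''/s}<\infty$, and (4.8) gives $EB^{p''}<\infty$. The decrement $\eta'$ is fixed. Starting from $p'=q$, we therefore reach $EB^p<\infty$ in finitely many steps. □

## 5. Examples

### 5.1. Heavy tailed distributions

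Let $g(x,\theta)=x-\theta$ on $\mathbb R^d$. Assume that $E|X|^q<\infty$ for some $q>2$ and that the covariance is nonsingular. We may take $B=2+|x-\theta_0|$, and $B_1=1$. Theorem 4(ii) takes the following form.

**Corollary 2.** *In this setting, suppose $c_{K+3}\ne0$ and the prior satisfies Assumption 4 at order $K+1$. Then $\Delta_K=O(n^{-(K+1)/2})$ almost surely if and only if $E|X|^{K+3}<\infty$.*

For example, take the $t_6$ distribution and the Cauchy prior used in [23, Section 5.1]. For the empirical likelihood and its tilted version, the rate holds for $K\le2$ and fails almost surely for every $K\ge3$. A moment condition must therefore be added to [23, Theorem 2].

### 5.2. Exceptional indices

The condition $c_{K+3}\neq0$ cannot be dropped.

**Corollary 3.** *In the setting of Section 5.1, let $\lambda=\pm\sqrt2$ and let the prior satisfy Assumption 4 with $K=3$. Then $\Delta_1=O(n^{-1})$ almost surely if and only if $E|X|^{10/3}<\infty$.*

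*Proof.* By (2.2), $c_4=0$ and $c_5\ne0$. Apply (B.1) in Appendix B with $s=4$. Here $\tau(\tilde u)=0$ and $H_i$ is affine. The leading term in (B.1) is thus $4!\sum_i[t^4]\chi(x_it+x't^2)$, for numbers $x_i=O(\varepsilon_i)$ and $x'=O(1/n)$. Now
$$
\sum_i[t^4]\chi(x_it+x't^2)=\sum_i(c_4x_i^4+3c_3x_i^2x'+c_2x'^2)=O(1/n).
$$
Hence $|a_4|_*\le CM_3^2$, and so $|\gamma_2|_*\le CM_3^2$.

If $E|X|^{10/3}<\infty$, then $M_3$ is bounded, and Theorem 2 gives $\Delta_2=O(n^{-5(1/2-3/10)})=O(n^{-1})$. Since $r_1=r_2+n^{-1}\gamma_2\varphi$, sufficiency follows.

Conversely, Theorem 2 gives
$$
\|r_1-\varphi(n^{-1}\gamma_2+n^{-3/2}\gamma_3)\|_\beta\le C\Lambda_6 .
$$
Here $\gamma_2$ is even and $\gamma_3$ is odd. Taking the odd part is a bounded operation on polynomials of degree at most nine, in any norm. Therefore $n^{-3/2}|\gamma_3|_*\le C(\Delta_1+\Lambda_6)$, and $\Delta_2\le C(\Delta_1+\Lambda_6)$.

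For $s=5$ we have $n^{5/2}\Lambda_6\le n\omega_n$. So the lower bound in (4.6) remains true with $\Delta_1$ in place of $\Delta_2$. The necessity argument of Theorem 4(ii), with $s=5$ and $p=10/3$, now applies. □

### 5.3. Moments of the derivatives

Let $-1\le\lambda\le0$. Corollary 2 shows that the exponent for $j=0$ in (4.4) cannot be lowered. We show the same for each $1\le j\le K+2$.

Let $\xi\ge3$ satisfy $P(\xi>z)\sim z^{-s}(\log z)^{-2}$. Then $E\xi^s(\log\xi)^b<\infty$ exactly when $b<1$. Let $\sigma_1,\sigma_2$ be symmetric signs, independent of each other and of $\xi$. Let $\zeta$ be smooth and compactly supported, with $\zeta(t)=t^j$ near zero. With the uniform prior on $\Theta=[-1,1]$, put
$$
g(X,\theta)=\sigma_1\xi-\theta+\sigma_2\,\xi\log\xi\;\zeta(\xi\theta).
$$

Then $Eg(X,\theta)=-\theta$. The assumptions of Theorem 3 hold with $B=C\xi\log\xi$, which has all moments of order below $s$. Every condition of Corollary 1 holds except the $j$th condition in (4.4), and that one holds with any smaller exponent.

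As $\xi\to\infty$,
$$
T(X)(y)=v^s\xi^s\,[t^s]\,\chi\Big(\frac{\sigma_1t-\xi^{-2}t^2+\sigma_2t^{j+1}\log\xi}{\Sigma}\Big)=v^s\xi^s\{P(\log\xi)+o(1)\}.
$$
Here $P$ is a polynomial depending on the signs, with linear coefficient $\pm(s-j)c_{s-j}\Sigma^{j-s}\neq0$. Hence $|T|_*\ge c\,\xi^s\log\xi$ for large $\xi$, and $E|T|_*=\infty$. By Theorem 4(i), the rate $n^{-(K+1)/2}$ fails almost surely.

## 6. Discussion

The expansion extends to vector parameters and multiple constraints, and its accuracy is determined by moments graded by the order of differentiation. For affine equations, which include linear regression and instrumental variables, $K+3$ moments of the estimating function and $(K+3)/2$ moments of its Jacobian suffice, with no compactness of $\Theta$.

We have assumed fixed dimension, smooth and correctly specified equations, and some moment of order above two. In over-identified models, Theorem 4(ii) does not assert that the moments of $g^\perp$ are necessary. The thresholds at the zeros of $c_{K+3}$ for $K\ge2$ also remain to be found.

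## Appendix A: The likelihood in the tail

The likelihood need not decay exponentially in $n$, but it decays faster than every power of $n$. The proof inserts a trial multiplier in the dual problem, a device familiar from consistency proofs such as that of [13].

**Lemma 4.** *Under Assumptions 1–3, $R_n(\theta)/R_n(\tilde\theta)\le\exp(-n^c)$ uniformly for $\sqrt n|\theta-\theta_0|>n^\eta$.*

*Proof.* Since $\log R_n(\tilde\theta)\ge-C\log^2n$, it suffices to bound $R_n(\theta)$. Write $g_i=g(X_i,\theta)$, and suppose that all $1+\nu^Tg_i$ are positive. For feasible weights, the numbers $nw_i(1+\nu^Tg_i)$ have average one, so their product is at most one. Thus, for every $\lambda$,
$$
\log R_n(\theta)\le-\sum_i\log(1+\nu^Tg_i). \tag{A.1}
$$

Let $\sigma$ be the least singular value of $G$. By dominated convergence, choose $\delta$ smaller than the radius of $N$ with
$$
E\sup_{|\theta-\theta_0|\le\delta}|\partial g(X,\theta)-\partial g(X,\theta_0)|<\sigma/4 .
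$$
The strong law gives $|\partial b(u)-\bar G|\le\sigma/3$ for $|u|\le\delta\sqrt n$. Hence $|b(u)|\ge\sigma|u|/2$ for $n^\eta\le|u|\le\delta\sqrt n$.

For such $u$, let $\theta=\theta_0+u/\sqrt n$ and $v_i=g_i/(\sqrt n|u|)$. Then $|v_i|\le n^{-\eta}\varepsilon_i+D(X_i)/n$. By Lemma 1,
$$
\Big|\sum_iv_i\Big|\ge\frac\sigma2,\qquad\max_i|v_i|=o(n^{-3\eta}),\qquad\sum_i|v_i|^2\le Cn^{-2\eta}.
$$
Choose $\nu$ so that $\nu^Tg_i=n^\eta e^Tv_i$, where $e$ is the unit vector along $\sum_iv_i$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, (A.1) gives $\log R_n(\theta)\le-\sigma n^\eta/2+C$.

For $|\theta-\theta_0|\ge\delta$, take $\nu$ and $h$ from Assumption 3, where we may suppose $\kappa\le2$. Use the multiplier $n^{-1/\kappa}\nu$ in (A.1). As $n^{-1/\kappa}\max_i|h(X_i)|\to0$,
$$
\log R_n(\theta)\le-n^{-1/\kappa}\sum_ih(X_i)+\frac1n\sum_i|h(X_i)|^\kappa\le-cn^{1-1/\kappa}.
$$
This is uniform in $\theta$, because only finitely many functions $h$ occur. □

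## Appendix B: The first omitted derivative

**Lemma 5.** *Let $s=K+3$, and suppose Assumptions 1 and 2 hold at order $K+1$. Then, at $u=\tilde u$,*
$$
\partial^s\ell=\partial^sW[\partial\Gamma,\ldots,\partial\Gamma]+O\Big(|\tau|\varepsilon_*\Lambda_s+\sum_{j=3}^{s-1}\Lambda_j\Lambda_{s+2-j}\Big). \tag{B.1}
$$
*Moreover, $|a_s-\bar T_n|_*\le C\omega_n$.*

*Proof.* We sort the terms of the chain rule. The term (3.6) with $j=s$ occurs once and is the leading term. The others are as follows.

* The term $V^T\partial^s\tau$ is $O\{(|\tau|\varepsilon_*)^2\Lambda_s\}$, as in Lemma 3.
* Let $j=2$, with orders $1$ and $s-1$. Since $\partial^{s-1}\Gamma=(\partial^{s-1}\tau,0)$, the term is $(\partial V)^T\partial^{s-1}\tau$. By (3.5), it is $O(|\tau|\Lambda_3\Lambda_s)=O(|\tau|\varepsilon_*\Lambda_s)$.
* Let $j=2$, with both orders at least two. The term is $O(\Lambda_{k_1+1}\Lambda_{k_2+1})$, which is among the products in (B.1).
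* Let $3\le j\le s-1$. By (3.2), the term is $O(\Lambda_j\Lambda_{s+2-j})$.

This proves (B.1).

Now evaluate the leading term in the direction $J_n^{-1/2}y$, with $|y|\le1$, and put $v=J^{-1/2}y$. By (3.4) at order $s+1$, moving the base point from $\Gamma(\tilde u)$ to $(0,0)$ costs $O(\Lambda_{s+1}\log n)=O(n^{-\eta}\Lambda_s)$. By Lemmas 2 and 3, replacing $\partial\Gamma\,J_n^{-1/2}y$ by $(-\bar Gv,v)$ also costs $O(n^{-\eta}\Lambda_s)$. What remains, divided by $s!$, is
$$
\sum_i[t^s]\,\chi\Big\{-\frac t{\sqrt n}v^TG^Tg\Big(X_i,\theta_0+\frac{tv}{\sqrt n}\Big)\Big\}=n^{1-s/2}\bar T_n(y).
$$
Multiplying by $n^{s/2-1}$ and using $|\tau|\varepsilon_*=O(n^{-\eta})$ completes the proof. □

## Appendix C: Proof of Theorem 1

We apply Taylor's formula in an auxiliary scale parameter. This is a standard device for Laplace integrals; compare [9].

Let $u(y)=\tilde u+J_n^{-1/2}y$ and $U=\{y:|u(y)|\le n^\eta\}$. The set $U$ is convex and contains the ball $|y|\le cn^\eta$. Put $L(y)=\ell(u(y))-\ell(\tilde u)$, so that $L(0)=0$, $\partial L(0)=0$ and $\partial^2L(0)=-I$. For $y\in U$ and $0\le t\le1$, define
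$$
Q(t)=\int_0^1(1-x)\,\partial^2L(xty)[y,y]\,dx,\qquad P(t)=\frac{\rho(\theta(ty))}{\rho(\tilde\theta)},\qquad\Psi=(2\pi)^{-d/2}Pe^Q .
$$
For $t>0$ we have $Q(t)=t^{-2}L(ty)$. Hence $\Psi(1)=f_n(y)$ and, by (4.1),
$$
\Psi^{(k)}(0)/k!=n^{-k/2}\alpha_k(y)\varphi(y).
$$

Lemma 3 gives $Q(t)\le-|y|^2/4$. Together with Assumption 4 and (3.2), it also gives, for $0\le j\le K+1$,
$$
|Q^{(j)}(t)|\le C\Lambda_{j+2}|y|^{j+2},\qquad|P^{(j)}(t)|\le Cn^{-j/2}|y|^j\le C\Lambda_{j+2}|y|^j .
$$
Each term of $\Psi^{(K+1)}$ is $e^Q$ times a product of such derivatives, whose orders add up to $K+1$. By (3.2),
$$
|\Psi^{(K+1)}(t)|\le C\Lambda_{K+3}(1+|y|)^{3K+3}e^{-|y|^2/4}.
$$
Taylor's formula on $[0,1]$ shows that $U$ contributes at most $C\Lambda_{K+3}$ to the norm in Theorem 1.

Outside $U$, Lemma 4 and a change of variables give
$$
\int_{U^c}(1+|y|)^\beta f_n(y)\,dy\le Cn^{(d+\beta)/2}e^{-n^c}\int(1+|\theta|)^\beta\rho(\theta)\,d\theta .
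$$
By (4.2), the polynomials $n^{-k/2}\alpha_k$ have bounded coefficients. Their weighted Gaussian integrals over $U^c$ are therefore $O(e^{-cn^{2\eta}})$. Both contributions are eventually smaller than $n^{-(K+1)/2}\le\Lambda_{K+3}$. Since $\Lambda_{K+3}=n^{-(K+1)/2}M_{K+3}$, the theorem follows. □

## References

[1] Baggerly, K. A., 1998. Empirical likelihood as a goodness-of-fit measure. Biometrika 85, 535–547.

[2] Chang, I. H., Mukerjee, R., 2008. Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. Biometrika 95, 139–147.

[3] Chib, S., Shin, M., Simoni, A., 2018. Bayesian estimation and comparison of moment condition models. Journal of the American Statistical Association 113, 1656–1668.

[4] Durante, D., Pozza, F., Szabo, B., 2024. Skewed Bernstein–von Mises theorem and skew-modal approximations. The Annals of Statistics 52, 2714–2737.

[5] Fang, K.-T., Mukerjee, R., 2006. Empirical-type likelihoods allowing posterior credible sets with frequentist validity: Higher-order asymptotics. Biometrika 93, 723–733.

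[6] Hall, P., 1982. Rates of Convergence in the Central Limit Theorem. Pitman.

[7] Ibragimov, I. A., 1967. On the Chebyshev–Cramér asymptotic expansions. Theory of Probability and Its Applications 12, 455–469.

[8] Johnson, R. A., 1970. Asymptotic expansions associated with posterior distributions. The Annals of Mathematical Statistics 41, 851–864.

[9] Katsevich, A., 2024. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

[10] Katsevich, A., Katsevich, A., 2026. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[11] Lazar, N. A., 2003. Bayesian empirical likelihood. Biometrika 90, 319–326.

[12] Ma, Y., Yu, W., 2026. A unified divergence analysis and a higher-order family for skew-symmetric posterior approximations. arXiv:2612.38360.

[13] Newey, W. K., Smith, R. J., 2004. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica 72, 219–255.

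[14] Ng, K., Yu, W., Bondell, H. D., 2025. Expectation-propagation for Bayesian empirical likelihood inference. arXiv:2510.21174.

[15] Owen, A. B., 2001. Empirical Likelihood. Chapman & Hall/CRC.

[16] Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. The Annals of Statistics 22, 300–325.

[17] Schennach, S. M., 2005. Bayesian exponentially tilted empirical likelihood. Biometrika 92, 31–46.

[18] Sueishi, N., 2024. Large sample justifications for the Bayesian empirical likelihood. Econometric Theory 40, 926–956.

[19] Tang, R., Yang, Y., 2022. Bayesian inference for risk minimization via exponentially tilted empirical likelihood. Journal of the Royal Statistical Society, Series B 84, 1257–1286.

[20] Turbatu, L., 2017. Accuracy and validity of posterior distributions using the Cressie–Read empirical likelihoods. arXiv:1708.00711.

[21] Vexler, A., Tao, G., Hutson, A. D., 2014. Posterior expectation based on empirical likelihoods. Biometrika 101, 711–718.

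[22] Zhao, P., Ghosh, M., Rao, J. N. K., Wu, C., 2020. Bayesian empirical likelihood inference with complex survey data. Journal of the Royal Statistical Society, Series B 82, 155–174.

[23] Zhong, X., Ghosh, M., 2016. Higher-order properties of Bayesian empirical likelihood. Electronic Journal of Statistics 10, 3011–3044.
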